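\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\E}{\mathbb{E}}

\title{Clique Equilibria in the Set-Cover Instance Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the set-cover instance game of Johnson and Lu, agents buy subsets of an $n$-element universe at price $\alpha$ per element, and those selected by the greedy algorithm receive $\beta$. For ties broken by a random order, Johnson and Lu report that equilibrium strategies contain zero, one, or all elements. We show that this list omits an infinite family. For every $k\ge 3$ there are equilibria at $\alpha=\beta/k$, built from complete graphs, in which strategies have $k-1$ elements.

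For all parameter values, we determine every pure equilibrium whose non-empty strategies have equal size. We prove that there are no other pure equilibria when $\alpha\ge\beta/3$, or when agents outnumber elements and $\alpha<\beta/n$. The construction also gives pure $o(\beta)$-equilibria for any number of agents whenever $\alpha/\beta\to0$ and $\alpha n/\beta\to\infty$. In the same limit, with a fixed order and more agents than elements, some agent can always gain $(1/4-o(1))\beta$.
\end{abstract}

\section{Introduction}

When an algorithm chooses the winners of a competition, its smallest details can affect what the competitors do. Johnson and Lu \cite{JL14} proposed \emph{algorithm instance games} as a setting for studying this effect. Their main example is a hiring game. Candidates acquire skills at a price of $\alpha$ each, an employer runs the greedy set-cover algorithm on the applications, and each candidate hired is paid $\beta$. The employer breaks ties either by a fixed order or by shuffling the applications once.

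Intermediate investments look unstable in this game. A candidate who is sure to be hired wants to shed skills, and one who may lose a tie wants to add a skill. This reasoning suggests that, in equilibrium, every candidate has at most one skill or has all of them.

The two pressures can, however, balance. Take three skills, let $\alpha=\beta/3$, and let four candidates choose
\[
S_1=\{e_1,e_2\},\qquad S_2=\{e_2,e_3\},\qquad S_3=\{e_1,e_3\},\qquad S_4=\emptyset .
\]
Each of the first three is hired with probability $2/3$. Adding a skill raises this to $1$ and dropping one lowers it to $1/3$, so neither change pays. In fact no change pays, for any of the four.

In this paper we show that the same balance holds for disjoint copies of any complete graph, with candidates as vertices and skills as edges. We also show that this is the only way for intermediate strategies of a common size to be in equilibrium.

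\subsection{Discussion and Related Work}

The closest work is \cite{JL14}, and we know of no later analysis of this game. With $m$ agents, $n$ elements and a random order, Theorem~3 of that paper treats three regimes:
\begin{enumerate}
\item For $m\le n$ and $\alpha\le\beta$, it states that equilibria consist of disjoint singletons and empty sets.
\item For $m>n$ and $\alpha=\beta/2$, it exhibits equilibria with shared singletons.
\item For $\rho\ge2$, $m>\rho n$ and $\beta/((\rho+1)n)<\alpha\le\beta/(\rho n)$, it states that $\rho$ or possibly $\rho-1$ agents buy everything and the rest buy nothing.
\end{enumerate}
Our example, without its fourth candidate, contradicts the first statement. With the fourth candidate it contradicts Lemma~3 of \cite{JL14}, on which the third statement rests. The proof of that lemma takes a selection probability below $1$ to be at most $1/2$. We give a complete list in the second regime, and we prove the third statement with $m>\rho n$ weakened to $m>n$. The singleton and full-universe equilibria come from \cite{JL14}, as do the two basic deviations: outbidding everyone by one element, and retreating to an unshared element.

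Our proofs adapt two classical ideas. The first is the Caro--Wei bound on the independence number \cite{Caro79,Wei81}, together with the potential-function argument showing that repeatedly deleting a vertex of maximum degree attains it (see Griggs \cite{Griggs83}). Lemma~\ref{lem:potential} is that argument for set systems. The second is the backward-martingale proof of the ballot theorem (see \cite{Takacs67} for ballot theorems), which is the model for Lemma~\ref{lem:ballot}. The additional difficulty there is that one random order breaks the ties in all the cliques at once.

Because costs are sunk, the game resembles an all-pay auction \cite{BKV96}. In the covering games of \cite{CH10,PVV12}, by contrast, the set system is fixed and the agents determine a cover.

\subsection{Summary of Results}

Our main result, Theorem~\ref{thm:main}, lists three families of equilibria for the random order, with exact conditions for each. Every equilibrium whose non-empty strategies have equal size is on the list. The assumption on sizes is unnecessary in three parameter ranges, which include the second and third regimes above. Outside those ranges we do not settle whether equilibria with unequal sizes exist.

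The new equilibria require special parameter values, but their approximate versions do not. Theorem~\ref{thm:approx} gives approximate pure equilibria whenever one element is cheap and the whole universe is expensive. Theorem~\ref{thm:det} shows that a fixed order admits nothing comparable.

Section~\ref{sec:model} defines the game. Section~\ref{sec:analysis} treats the deterministic and then the non-deterministic algorithm, and Section~\ref{sec:con} states what remains open.

\section{Model}\label{sec:model}

There are $m\ge2$ agents and a universe $\calU$ of $n\ge2$ elements. Agent $i$ chooses $S_i\subseteq\calU$, and an algorithm selects agents whose sets cover $\bigcup_iS_i$. If $p_i$ is the probability that $i$ is selected under the profile $\calS=(S_1,\dots,S_m)$, then
\[
u_i(\calS)=\beta p_i-\alpha|S_i|.
\]
We assume $0<\alpha\le\beta$, since otherwise the empty set is strictly dominant. Theorems are stated for general $\beta$. \emph{In lemmas and proofs we rescale so that $\beta=1$.}

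Agent $i$ \emph{holds} the elements of $S_i$, and is \emph{idle} if $S_i=\emptyset$. An element is \emph{private} if exactly one agent holds it. We write $s_i=|S_i|$ and $\mu=\max_i s_i$, and call the agents with $s_i=\mu$ the \emph{leaders}. A profile is \emph{uniform} if every agent is idle or a leader.

\subsection{The Greedy Approximation Algorithm}

Given an order $\pi$ of the agents, the greedy algorithm repeatedly selects an agent with the most uncovered elements, preferring the earliest in $\pi$. It stops when all held elements are covered. In $\G_d$ the order is fixed. In $\G_n$ it is drawn once, uniformly at random. The resulting games are denoted SCIG($\G_d$) and SCIG($\G_n$).

We use an equivalent description. For $j=n,n-1,\dots,1$, \emph{sweep $j$} visits the agents in the order $\pi$ and selects each one that has at least $j$ uncovered elements at its turn. At the start of sweep $j$ nobody has more than $j$ uncovered elements, and these counts never increase. The sweeps therefore make exactly the greedy selections.

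\begin{lemma}\label{lem:sweep}
Fix $\pi$, an agent $v$, the other agents' strategies, and $T\subseteq\calU$. Run the algorithm with $v$ idle, and let $X_j$ be the number of elements of $T$ uncovered at $v$'s turn in sweep $j$. Then $v$ is selected when playing $T$ if and only if $X_j\ge j$ for some $j$. Moving $v$ earlier in $\pi$ decreases no $X_j$.
\end{lemma}

\begin{proof}
The run in which $v$ plays $T$ agrees with the run in which $v$ is idle until $v$ is selected. The selections in the latter run do not depend on the position of $v$.
\end{proof}

\section{Equilibrium Analysis}\label{sec:analysis}

All profiles are pure. A profile is an \emph{$\varepsilon$-equilibrium} if no agent can gain more than $\varepsilon$ by changing its own strategy. An \emph{equilibrium} is a $0$-equilibrium.

\subsection{The Deterministic Case}

By \cite[Theorem 2]{JL14}, SCIG($\G_d$) has no equilibrium when $m>n$ and $\alpha<\beta/2$. As a benchmark for the random order, we show that it is usually far from having one. Near equilibrium the last agents selected must hold small sets, so an unselected agent can overtake them cheaply.

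\begin{theorem}\label{thm:det}
If $m>n$ and $\alpha n\ge\beta/2$, then SCIG($\G_d$) has no $\varepsilon$-equilibrium with $\varepsilon<(\beta-3\alpha)/4$.
\end{theorem}

\begin{lemma}\label{lem:shrink}
In an $\varepsilon$-equilibrium of SCIG($\G_d$), let $R_i$ be the set of elements newly covered by a selected agent $i$. If every other strategy meeting $R_i$ has size at most the integer $\lambda\ge0$, then $\alpha s_i\le\varepsilon+\alpha(\lambda+1)$.
\end{lemma}

\begin{proof}
If $|R_i|\le\lambda$, then $i$ is still selected when playing $R_i$, by Lemma~\ref{lem:sweep}. Otherwise $i$ can play $\lambda+1$ elements of $R_i$. No other agent covers these before sweep $\lambda$, so $i$ is again selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Consider an $\varepsilon$-equilibrium. Since $m>n$, some agent $v$ is not selected. Every unselected agent pays at most $\varepsilon$, as it could become idle. If some element is unheld, then $v$ gains at least $1-\alpha$ by playing it and we are done. So suppose all elements are held.

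Let $z$ be the last agent selected. Every other agent whose set meets $R_z$ is unselected, so Lemma~\ref{lem:shrink} gives $\alpha s_z\le2\varepsilon+\alpha$. If $z$ is the only agent selected, then $s_z=n$ and $\varepsilon\ge1/4-\alpha/2$.

Otherwise let $y$ be selected just before $z$. Every other agent whose set meets $R_y$ is $z$ or is unselected, so $\alpha s_y\le3\varepsilon+2\alpha$. If $v$ plays $R_y$ together with one element of $R_z$, it is selected in sweep $|R_y|+1$. Hence $\varepsilon\ge1-3\varepsilon-3\alpha$.
\end{proof}

\subsection{The Non-Deterministic Case}

In a \emph{clique profile of order $k$}, the non-idle agents are divided into groups of $k$, and $\calU$ is identified with the set of pairs of agents from a common group. Each non-idle agent holds the $k-1$ pairs that contain it. Such a profile exists exactly when $\binom k2$ divides $n$ and $m\ge2n/(k-1)$.

The algorithm selects every member of a group except the last in $\pi$, so each member is selected with probability $(k-1)/k$. This is a return of $1/k$ per element, and we will show that no deviation has a better return. Conversely, an equilibrium with $2\le\mu<n$ must select each leader with probability at least $\mu/(\mu+1)$. If leaders share all their elements with one another, only cliques achieve this.

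\begin{theorem}\label{thm:main}
The following hold in SCIG($\G_n$).
\begin{enumerate}
\item A profile with $\mu\le1$ is an equilibrium if and only if one of these holds:
 \begin{itemize}
 \item $\alpha<\beta$ and every agent holds a private element;
 \item $\alpha=\beta/2$ and every element has one or two holders;
 \item $\beta/2<\alpha<\beta$ and every element has exactly one holder;
 \item $\alpha=\beta$ and every element has at most one holder.
 \end{itemize}
\item A profile with $\mu=n$ is an equilibrium if and only if some number $\rho\ge2$ of agents play $\calU$, the rest are idle, $\rho\alpha n\le\beta$, and either $\rho=m$ or $(\rho+1)\alpha n\ge\beta$.
\item A clique profile of order $k\ge3$ is an equilibrium if and only if $\alpha=\beta/k$.
\item An equilibrium with $2\le\mu<n$ is a clique profile under any one of the following conditions:
 \begin{enumerate}
 \item it is uniform or, more generally, no element is held by exactly one leader;
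 \item $\mu=2$ or $\alpha\ge\beta/3$.
 \end{enumerate}
\item There is no equilibrium with $2\le\mu<n$ if $m>n$ and $\alpha<\beta/n$, or if $\alpha<4\beta/(n+1)^2$.
\end{enumerate}
\end{theorem}

The proof follows five lemmas. The first bounds all deviations from a clique profile, including those that combine elements of several groups.

\begin{lemma}\label{lem:ballot}
If any agent $v$ deviates from a clique profile of order $k$ to a set $T$, it is selected with probability at most $|T|/k$.
\end{lemma}

\begin{proof}
We may assume $|T|<k$. Run the algorithm with $v$ idle. In each sweep $j=k-1,\dots,1$, it selects from every group the earliest unselected member other than $v$. At the start of that sweep there are $j$ such members in a group containing $v$, and $j+1$ in any other group.

For a group $Q$ and $1\le j\le k$, define
\[
W_j(Q)=\begin{cases}
\text{the last $j$ agents of $Q$ in $\pi$}, & v\in Q,\\
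\text{the last $j+1$ agents of $Q\cup\{v\}$ in $\pi$}, & v\notin Q.
\end{cases}
\]
At $v$'s turn in sweep $j$, the unselected members of $Q\setminus\{v\}$ are exactly those of $W_j(Q)\setminus\{v\}$. This is seen by distinguishing whether the member selected in that sweep comes before or after $v$. Consequently, for a pair $e\subseteq Q$,
\begin{equation}\label{eq:alive}
e\text{ is uncovered at $v$'s turn in sweep }j\iff e\setminus\{v\}\subseteq W_j(Q).
\end{equation}

Let $X_j$ be as in Lemma~\ref{lem:sweep}, with $X_k=|T|$. Let $N_j$ be the event that $X_\ell<\ell$ for all $j\le\ell\le k$. We claim that
\begin{equation}\label{eq:step}
\E\Big[\frac{X_{j-1}}{j-1}\mathbf 1_{N_j}\Big]\le\E\Big[\frac{X_j}{j}\mathbf 1_{N_j}\Big]\qquad(2\le j\le k).
\end{equation}
Fix $e\in T$, a pair from the group $Q$. Condition on the set $W=W_j(Q)$ and on the positions in $\pi$ of all agents outside $W$. The members of $W$ are then arranged uniformly in the remaining positions. By \eqref{eq:alive}, the conditioning determines whether $e$ is counted in $X_j$. If it is not, then it is not counted in $X_{j-1}$ either, so suppose that it is.

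The sets $W_\ell(Q)$ with $\ell\ge j$ do not depend on the arrangement of $W$. For any other group $Q'$, the sets $W_\ell(Q')\setminus\{v\}$ depend on it only through the position of $v$, and they can only shrink as $v$ moves later. So if $v\notin W$, the event $N_j$ is already determined. If $v\in W$, it depends only on the position of $v$ and is preserved when $v$ moves later.

In either case, given $N_j$, agent $v$ is first in $W$ with probability at most $1/|W|$. By symmetry, each other member of $W$ is first with probability at least $1/|W|$. The pair $e$ is not counted in $X_{j-1}$ if the first member of $W$ lies in $e\setminus\{v\}$. This has conditional probability at least $1/j$ when $v\in Q$, and at least $2/(j+1)\ge1/j$ when $v\notin Q$. Averaging and summing over $e\in T$ proves \eqref{eq:step}.

Write $a_j$ for the right side of \eqref{eq:step}. On $N_j\setminus N_{j-1}$ we have $X_{j-1}\ge j-1$, so \eqref{eq:step} gives
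\[
a_{j-1}+\Pr[N_j\setminus N_{j-1}]\le a_j .
\]
The event $N_k$ always holds, and $v$ is selected exactly when $N_1$ fails. Summing over $j$ bounds the probability of selection by $a_k=|T|/k$.
\end{proof}

\begin{lemma}\label{lem:basic}
Every equilibrium with $2\le\mu<n$ has the following properties.
\begin{enumerate}
\item[(i)] For all $i$, we have $p_i\ge\alpha s_i$ and $1-p_i\le\alpha(\mu+1-s_i)$. Hence $p_i\ge s_i/(\mu+1)$.
\item[(ii)] Every element is held, and no agent with $s_i\ge2$ has a private element.
\item[(iii)] For every $e\in S_i$, there is an order in which $i$ is selected while $e$ is uncovered.
\item[(iv)] Every leader shares an element with another leader.
\end{enumerate}
\end{lemma}

\begin{proof}
The empty set earns $0$, and any set of $\mu+1$ elements earns $1-\alpha(\mu+1)$. This gives the first two inequalities in (i). The third follows from the first if $\alpha\ge1/(\mu+1)$, and from the second otherwise.

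If (ii) failed, some agent with at least two elements would gain by playing a single element that nobody else holds. If (iii) failed, then by Lemma~\ref{lem:sweep} agent $i$ could drop $e$ without lowering $p_i$.

A leader violating (iv) is always selected in sweep $\mu$. By (ii) it shares an element with a non-leader, which can only be selected in a later sweep. This contradicts (iii).
\end{proof}

Call a set $H$ of agents \emph{closed} if no element is held by exactly one member of $H$. During a run, let $r_i$ be the number of uncovered elements of $S_i$, and put
\[
\Phi=\sum_{i\in H\text{ not yet selected}}\frac1{r_i+1}.
\]

\begin{lemma}\label{lem:potential}
If $H$ is closed, then $\Phi$ never decreases, and at least $\sum_{i\in H}1/(s_i+1)$ members of $H$ are left unselected. Moreover, suppose that selecting agent $a$ newly covers $r$ elements and leaves $\Phi$ unchanged.
\begin{enumerate}
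\item[(i)] If $a\notin H$, no member of $H$ holds any of these elements.
\item[(ii)] If $a\in H$, each of these elements has exactly one other holder in $H$. These $r$ holders are distinct, and each had $r$ uncovered elements before the selection.
\end{enumerate}
\end{lemma}

\begin{proof}
Before the selection, $r_i\le r$ for all $i$. If a member $i\ne a$ of $H$ loses $d\ge1$ uncovered elements, its term increases by
\[
\frac{d}{(r_i+1)(r_i+1-d)}\ge\frac{d}{r(r+1)},
\]
with equality only when $r_i=r$ and $d=1$. This settles the case $a\notin H$. If $a\in H$, a term $1/(r+1)$ disappears. Each newly covered element has another holder in $H$, necessarily unselected, so the numbers $d$ sum to at least $r$. This gives monotonicity and (ii). At the end of the run, $\Phi$ is the number of unselected members of $H$.
\end{proof}

\begin{lemma}\label{lem:rigid}
If the set of leaders is closed in an equilibrium with $2\le\mu<n$, then the equilibrium is a clique profile of order $k=\mu+1$, and $\alpha=1/k$.
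\end{lemma}

\begin{proof}
Let $H$ be the set of leaders. By Lemma~\ref{lem:potential}, every run leaves at least $|H|/k$ leaders unselected. By Lemma~\ref{lem:basic}(i), each leader is unselected with probability at most $1/k$. Thus $\Phi$ is constant in every run, and $p_i=1-1/k$ for every leader. The first two inequalities of Lemma~\ref{lem:basic}(i) now give $\alpha=1/k$, so leaders have utility zero.

Any leader can be selected first. By Lemma~\ref{lem:potential}(ii), the elements held by leaders therefore form the edges of a simple $\mu$-regular graph on $H$. Suppose that non-adjacent leaders $a,b$ have a common neighbor $c$. In an order beginning with $a,b$, these two are selected first. Agent $b$ newly covers $\mu$ elements, one of them held by $c$, at a moment when $r_c=\mu-1$. This contradicts Lemma~\ref{lem:potential}(ii). Hence every component is a complete graph on $k$ vertices.

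Let $Z$ be the set of elements held by no leader. By Lemmas~\ref{lem:potential}(i) and \ref{lem:basic}(iii), all non-leaders play subsets of $Z$. It remains to prove $Z=\emptyset$.

Otherwise put $s=\min\{|Z|,\mu-1\}\ge1$. Non-leaders hold at most $s$ elements each, so none is selected before sweep $s$. Let a leader $v$ deviate to $s$ elements of $Z$ and one of its own edges $\{v,a\}$. By \eqref{eq:alive}, it is selected in sweep $s+1$ whenever $a$ is among the last $s+1$ members of their group. This has probability $(s+1)/k$. It is also selected, in sweep $s$, when $\pi$ begins with $a,v$. That event has positive probability and is disjoint from the first, since $s+1<k$. The deviation costs $(s+1)/k$, so it has positive utility, a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
Consider an equilibrium with $2\le\mu<n$. If $\mu=2$, the set of leaders is closed. If $\mu=3$, some leader has $p_i<1$.
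\end{lemma}

\begin{proof}
Let $\mu=2$, and suppose that $i$ is the only leader holding $e$. By Lemma~\ref{lem:basic}(ii), some number $d\ge1$ of agents play $\{e\}$. At most one of them is selected. This can happen only in sweep $1$, when $e$ is the last uncovered element of $S_i$, and then $i$ is not selected. Therefore
\[
d\alpha\le\sum_{a:\,S_a=\{e\}}p_a\le1-p_i\le\alpha .
\]
So there is just one such agent $a$, and $p_a=1-p_i=\alpha$. Since $p_a\ge1/3$ and $u_i=1-3\alpha\ge0$, we get $\alpha=1/3$ and $u_i=0$. But then $i$ earns $1/2-1/3>0$ by playing $\{e\}$, a contradiction.

Now let $\mu=3$, and suppose that every leader is selected in every order. Call an element \emph{joint} if at least two leaders hold it. Each leader has a joint element by Lemma~\ref{lem:basic}(iv). Call a leader \emph{thin} if it has exactly one, and \emph{thick} otherwise. The joint element of a thin leader is covered by the end of that leader's turn in sweep $3$, because no other agent can cover its remaining two elements in that sweep.

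Suppose there is a thick leader. Order the non-leaders first, the thin leaders next, and the thick leaders last. Let $z$ be the last thick leader to be selected. Just before its selection, all its joint elements are covered, since each belongs to a thin leader or to an already selected thick leader. So $z$ is selected in sweep $1$ for a non-joint element. By Lemma~\ref{lem:basic}(ii) a non-leader also holds that element. This non-leader precedes $z$ and would have covered the element first, a contradiction.

Thus all leaders are thin. Let $i$ be a leader with joint element $e$. When $i$ is last in $\pi$, the element $e$ is covered before $i$'s turn in sweep $3$, and yet $i$ is selected. So $i$ would also be selected when playing $S_i\setminus\{e\}$. By Lemma~\ref{lem:sweep}, this remains true for every position of $i$. Dropping $e$ is therefore profitable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
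\emph{Part 1.} Against sets of size at most one, a singleton with $d$ other holders earns $1/(d+1)-\alpha$. Any two elements earn $1-2\alpha$, and larger sets earn less. If $\alpha=1$, the best utility is $0$ and the claim follows.

Let $\alpha<1$. An agent with a private element has the largest possible utility, $1-\alpha$. If some element is unheld, everyone can attain this, so equilibrium is equivalent to the first listed case. Suppose instead that all elements are held. An agent without a private element earns at most $\max\{0,1/2-\alpha\}$. For $\alpha<1/2$ this is less than $1-2\alpha$, so an equilibrium has no such agent. For $\alpha\ge1/2$, such an agent's best attainable utility is $0$. The profile is then an equilibrium exactly when no utility is negative, which gives the second and third cases.

\emph{Part 2.} If someone plays $\calU$, no proper subset is ever selected, so in equilibrium everyone plays $\calU$ or is idle. A sole agent playing $\calU$ would switch to a singleton. For $\rho\ge2$, the only deviations to check are leaving and joining the agents who play $\calU$. These give the stated inequalities.

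\emph{Part 3.} At $\alpha=1/k$ all utilities are zero, and by Lemma~\ref{lem:ballot} no deviation earns more. The converse is contained in Lemma~\ref{lem:rigid}.

\emph{Part 4.} In a uniform equilibrium the set of leaders is closed, by Lemma~\ref{lem:basic}(ii). So (a) follows from Lemma~\ref{lem:rigid}, and so does the case $\mu=2$, by Lemma~\ref{lem:small}. If $\alpha\ge1/3$ and $\mu\ge3$, then $p_i\ge\alpha\mu$ forces $\mu=3$ and $p_i=1$ for all leaders. Lemma~\ref{lem:small} excludes this.

\emph{Part 5.} Suppose there is an equilibrium with $2\le\mu<n$. By Lemma~\ref{lem:basic}(iv) it has at least two leaders. Their sets differ, since agents with identical sets are never both selected, while each leader has $p_i\ge2/3$. By Lemma~\ref{lem:basic}(ii), all elements are held and at least $\mu+1$ are held more than once. Thus $\sum_is_i\ge n+\mu+1$.

If $m>n$ and $\alpha n<1$, then $1-\alpha(\mu+1)>0$, and Lemma~\ref{lem:basic}(i) gives
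\[
\sum_ip_i\ge(n+1)\bigl(1-\alpha(\mu+1)\bigr)+\alpha(n+\mu+1)=n+1-\alpha n\mu>n+1-\mu .
\]
This is impossible. The first selection covers $\mu$ elements, so at most $n+1-\mu$ agents are selected.

For the other range, let $H$ consist of the non-idle agents with no private element. By Lemma~\ref{lem:basic}(ii), $H$ is non-empty and closed. By Lemmas~\ref{lem:potential} and \ref{lem:basic}(i), some $i\in H$ satisfies $1/(s_i+1)\le1-p_i\le\alpha(\mu+1-s_i)$. Hence
\[
1\le\alpha(s_i+1)(\mu+1-s_i)\le\alpha(\mu+2)^2/4\le\alpha(n+1)^2/4. \qedhere
\]
\end{proof}

In the range where the deterministic game has no equilibrium, we obtain the following criterion.

\begin{corollary}
Let $m>n$ and $\alpha<\beta/2$. Then SCIG($\G_n$) has a uniform equilibrium if and only if $\alpha n\le\beta/2$, or $k=\beta/\alpha$ is an integer and $\binom k2$ divides $n$. If $\alpha\ge\beta/3$ or $\alpha<\beta/n$, the same criterion decides whether it has any equilibrium.
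\end{corollary}

\begin{proof}
Part 1 of Theorem~\ref{thm:main} gives no equilibrium in this range. Part 2 requires $\alpha n\le1/2$, and then $\rho=\min\{m,\lfloor1/(\alpha n)\rfloor\}$ works. In part 3, $m>n$ supplies enough agents. Parts 4 and 5 exclude the other profiles.
\end{proof}

Finally, replacing each edge of a clique by several elements removes the arithmetic conditions, at the price of a small error.

\begin{theorem}\label{thm:approx}
Let $k\ge2$ be an integer with $\alpha\le\beta/k^3$ and $\alpha n\ge k^2\beta$. Then SCIG($\G_n$) has a $(4\beta/k)$-equilibrium for every $m$.
\end{theorem}

\begin{proof}
For $m\le n$, distinct singletons form an equilibrium. Let $m>n$, and put
\[
K=\binom k2,\qquad w_0=\Big\lceil\frac1{\alpha(k-1)}\Big\rceil,\qquad L=\Big\lfloor\frac n{w_0K}\Big\rfloor,\qquad w=\Big\lfloor\frac n{LK}\Big\rfloor .
\]
We have $1\le\alpha w_0(k-1)\le1+k^{-2}$, so $w_0K\le k/\alpha\le n/k$ and $L\ge k$. Also $w_0\le w\le w_0(1+1/L)$, which gives
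\begin{equation}\label{eq:cost}
1\le\alpha w(k-1)\le(1+k^{-2})(1+k^{-1})\le1+2/k .
\end{equation}
Form $L$ groups of $k$ agents and leave the rest idle. There are enough agents because $Lk\le LwK\le n$. Give each pair within a group its own $w$ shared elements. Fewer than $LK$ elements remain. Distribute them among the groups, at most $K$ to each, to be held by all members of the group.

In each group, all members but the last are selected. By \eqref{eq:cost}, every agent has utility at least
\[
(1-1/k)-(1+2/k)-\alpha K\ge-4/k .
\]
It now suffices to show that no deviation has positive utility.

Let $v$ deviate to $T$, and consider the run with $v$ idle. It proceeds in rounds $j=k-1,\dots,1$. Round $j$ selects the earliest remaining member other than $v$ from each group, and each of these selections newly covers at least $wj$ elements. After round $1$ everything is covered. Let $Y_j$ count the elements of $T$ uncovered at the start of round $j$. Then $v$ can be selected when playing $T$ only if $Y_j\ge wj$ for some $j$.

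Condition on which member of each group was selected in each earlier round. An uncovered element is then covered in round $j$ with probability at least $1/j$ in $v$'s group, and at least $2/(j+1)\ge1/j$ in any other group. So $Y_j/j$ is a non-negative supermartingale as $j$ decreases, starting at $|T|/(k-1)$. By the maximal inequality and \eqref{eq:cost}, agent $v$ is selected with probability at most $|T|/(w(k-1))\le\alpha|T|$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

Shuffling the applications permits equilibrium strategies of every size, for suitable parameters. It also allows competition to consume the agents' entire surplus when elements are plentiful. With $m=k\ge3$, $n=\binom k2$ and $\alpha=\beta/k$, one equilibrium gives every agent $\beta-\alpha$, while the clique equilibrium gives every agent zero.

We have not proved that the three families of Theorem~\ref{thm:main} contain all equilibria for all parameters. Any further equilibrium must have $3\le\mu<n$ and an element held by exactly one leader and at least one non-leader. It must also satisfy $4\beta/(n+1)^2\le\alpha<\beta/3$, with $\alpha\ge\beta/n$ when $m>n$. Whether such an equilibrium exists remains open.

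\end{document}
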